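# OPAL: The Communication Complexity of Decentralized Bilevel Optimization over Noisy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a network must communicate to find an $\epsilon$-stationary point of a high-dimensional nonconvex–strongly-convex bilevel problem. Agents may use arbitrary messages and unlimited local computation, and links may be arbitrary memoryless channels, including noisy and fading ones. When the agents share one lower-level problem, the optimal time is of order $d_{\rm low}\kappa^{5/2}L\Delta/(\epsilon\mathsf C_{\min})$. When each agent has its own, it is of order $d_{\rm up}\kappa^{2}L\Delta/(\epsilon\mathsf C_{\min})$. Here $\kappa$ is the lower-level condition number, $\kappa^2L$ is the order of the standard smoothness bound for the hyperobjective, $\Delta$ is the initial gap, and $\mathsf C_{\min}$ is the capacity of a minimum cut. For worst-case agent weights, the bounds match within a factor $O(\log m)$ on every network of $m$ agents. The lower bound shows that the cost of the inner solves cannot be amortized over the outer iterations. The upper bound is attained by OPAL (**o**ptimistic acceleration with **p**acked-tree **a**ggregation of **l**attice-rounded increments).

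## I. Introduction

Consider $m$ agents with public weights $p_i\ge0$, $\sum_ip_i=1$, who want to solve

$$\min_{x\in\mathbb R^{d_{\rm up}}}\ l(x)=\sum_{i=1}^m p_if_i(x,y_i^*(x)),\qquad y_i^*(x)\in\mathbb R^{d_{\rm low}}.\tag{1}$$

Only agent $i$ knows $f_i$ and the lower-level loss $g_i$. Two versions are studied in the literature:

$$\text{private: } y_i^*(x)=\arg\min_y g_i(x,y),\qquad \text{shared: } y_i^*(x)=\arg\min_y\sum_jp_jg_j(x,y).$$

The private version models multi-agent meta-learning and is the setting of DIAMOND [1] and INTERACT [2]. The shared version [3], [4] models hyperparameter tuning for a jointly trained model. In both, the goal is a point with $\|\nabla l(x)\|^2\le\epsilon$.

Reducing communication is a main aim of this literature. The natural method for the shared version pays a product of three factors: the number of outer steps, $\sqrt\kappa$ inner steps per outer step, and a vector of length $d_{\rm low}$ per inner step. Deciding whether this product is necessary raises two difficulties.

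- *Inner solves might be amortized.* Consecutive solves involve almost the same Hessians, and an agent knows its whole function from the start. A message may be a sketch, a preconditioner, or a code serving many future iterations. Oracle lower bounds do not constrain such messages.
- *Inner solves might be skipped.* The output is a single point, and one hypergradient evaluation verifies it. A lower bound must force a protocol through many solves whose results do not appear in the output.

Our contributions are as follows.

- We prove that the full product is necessary for every protocol, on every network of noisy links (Theorem 1). The hard lower-level problem is a fixed quadratic, and $d_{\rm up}$ may be logarithmic in $d_{\rm low}$.
- We give a matching algorithm, with no extra logarithms in $d$, $\kappa$ or $\epsilon$. Sharing the lower level therefore multiplies the optimal cost by a factor of order $\sqrt\kappa\,d_{\rm low}/d_{\rm up}$.
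- We determine the optimal number of rounds, up to absolute constants, when each message holds finite-precision vectors (Theorem 2).

Section II reviews earlier work, Section III defines the model, and Section IV describes OPAL. Section V states and proves the results, and Section VI concludes.

## II. Related Work

**1) Bilevel Optimization:** Implicit differentiation with warm-started inner solves is analyzed in [5], [6]. For the private version, DIAMOND [1] uses $\tilde O(\epsilon^{-3/2})$ rounds and INTERACT [2] uses $O(\epsilon^{-1})$. The closest lower bound is that of Chen, Ji and Zhang [7]. They show that deterministic first-order methods need $\Omega(\kappa^{5/2}/\epsilon)$ oracle calls, which is tight up to logarithms for quadratic lower levels. Stochastic oracle lower bounds appear in [8], [9]. These results count local evaluations, which are free in our model.

**2) Lower Bounds for Restricted Decentralized Methods:** The multi-round bounds in [10]–[12] concern single-level problems and restrict how iterates are formed. Arjevani and Shamir [10] ask for multi-round bounds without such restrictions. Tyurin [13] treats bandwidth-limited networks within a specified family of methods.

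**3) Lower Bounds for Arbitrary Protocols:** Tsitsiklis and Luo [14] and Alistarh and Korhonen [15] prove bounds of about $d\log(1/\epsilon)$ bits per agent for convex problems, which is the cost of writing down one solution. The latter paper leaves the dependence on the condition number open. Regression and linear programming are treated in [16].

**4) Techniques We Build On:** Our hard distribution is a form of pointer chasing [17]. Hiding pointers in set intersections follows [18], and communication lower bounds for local search appear in [19]. Lemma 4 adapts the heat-flow proofs of entropy subadditivity in [20], [21]. Our upper-level function draws on the chain of [22] and the smoothed progress indicator of [23], and our lower level is a rotated form of Nesterov's tridiagonal quadratic. OPAL combines acceleration through optimism [24] with compression of gradient differences [25].

## III. System Model and Problem Formulation

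The network is a connected graph on $m\ge2$ agents with diameter $\mathsf D$. Each edge $e$ carries one memoryless channel in each direction. Each of these has Shannon capacity $\mathsf C_e\in(0,\infty)$, the supremum of mutual information over all input laws, in nats. The channels are independent and each is used once per time slot. Examples are noiseless links, erasure links, and amplitude-limited Gaussian links with i.i.d. fading. The capacity of a cut is the sum of $\mathsf C_e$ over its edges, and $\mathsf C_{\min}$ is the least such capacity.

**Definition 1 (Protocol).** Each agent chooses its channel inputs as arbitrary measurable functions of $(f_i,g_i)$, random coins, and everything it has received. A protocol solves a class of problems if, on every member, a designated agent outputs $\hat x$ with $\|\nabla l(\hat x)\|^2\le\epsilon$ with probability at least $1/2$.

**Definition 2 (Communication Complexity).** $\mathsf N$ is the least number of time slots within which some protocol solves the class, in the worst case over the weights.

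**Definition 3 (Round Complexity).** $\mathsf R$ is defined in the same way for noiseless links that carry a prescribed number of bits per round.

Because agents know their functions exactly, our lower bounds apply whatever the sample budget. By Markov's inequality they also cover guarantees in expectation. Throughout, $c$ and $C$ denote positive absolute constants.

## IV. The OPAL Algorithm

We use the normalization of Section V-A, in which $g_i(x,\cdot)$ is $1$-smooth and $1/\kappa$-strongly convex.

**1) Quantized Tracking:** To track a vector $\sum_ip_ia_i\in\mathbb R^{d'}$, agent $i$ stores $\tilde a_i$ and all agents store $\tilde a=\sum_i\tilde a_i$. Suppose that $\sum_i\|p_ia_i-\tilde a_i\|\le R$. In $\mathrm{Track}(R,\eta)$, agent $i$ rounds each coordinate of $p_ia_i-\tilde a_i$, independently and without bias, to an adjacent multiple of $\eta/(m\sqrt{d'})$. It adds the result to $\tilde a_i$, and the network sums these increments exactly. Afterwards $\sum_i\|p_ia_i-\tilde a_i\|\le\eta$.

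**2) Optimistic Inner Solver:** Let $\phi=\sum_ip_i\phi_i$ be $1/\kappa$-strongly convex with minimizer $y^*$, where each $\phi_i$ is convex and $1$-smooth. A *state* consists of a common point $y$ and a gradient tracker $\tilde g$. Its *error* is

$$\|y-y^*\|+\sum_i\|p_i\nabla\phi_i(y)-\tilde g_i\|.$$

The routine Halve starts from a state $(y_0,\tilde g_0)$ with error at most $R$. It sets $w_0=y_0$ and, with a small absolute step size $\nu$, performs the following for $t=1,\dots,N=\lceil C\sqrt\kappa\rceil$:

- Set $z_t=w_{t-1}-\nu t\tilde g_{t-1}$ and $y_t=y_{t-1}+\frac2{t+1}(z_t-y_{t-1})$.
- Agree on a scalar $\xi_t$ that exceeds $\sum_i\|p_i\nabla\phi_i(y_t)-\tilde g_{i,t-1}\|$ by at most $R/N^2$.
- Obtain $\tilde g_t$ by $\mathrm{Track}(\xi_t,\xi_t/8)$ and set $w_t=w_{t-1}-\nu t\tilde g_t$.

**3) Normalized Outer Steps:** For given $(x,y)$, define

$$\phi_i^{x,y}(v)=\tfrac12v^\top\nabla^2_{yy}g_i\,v-\langle\nabla_yf_i,v\rangle,\qquad a_i(x,y,v)=\nabla_xf_i-\nabla^2_{xy}g_i\,v .$$

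OPAL keeps a $y$-state for $\sum_ip_ig_i(x,\cdot)$ and a $v$-state for $\sum_ip_i\phi_i^{x,y}$.

> **Algorithm 1: OPAL.**
> 1. Set $x$, $y$, $v$ and all trackers to zero.
> 2. Call Halve until the error bound of the $y$-state is at most $\sqrt\epsilon/(16\kappa)$, and then until that of the $v$-state is at most $\sqrt\epsilon/16$.
> 3. Track $\sum_ip_ia_i(x,y,v)$ to accuracy $\sqrt\epsilon/16$, obtaining $\tilde a$.
> 4. If $\|\tilde a\|\le3\sqrt\epsilon/4$, output $x$. Otherwise set $x\leftarrow x-\frac{\sqrt\epsilon}{8\kappa^2}\frac{\tilde a}{\|\tilde a\|}$ and return to line 2.

In the private version, line 2 is omitted and each agent uses its exact local hypergradient as $a_i$.

## V. Theoretical Performance Analysis

The lower bound has three ingredients.

**a) Reused matrices.** All inner solves involve the same two matrices, so their costs cannot be added as if they were independent. We bound the rate at which information advances along a sequence of matrix–vector products.

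**b) Forced solves.** Each solve reveals a short tag that is cheap to check and hard to find in any other way.

**c) No shortcuts.** We build a smooth objective in which every approximate stationary point contains all the tags.

### A. Main Results

**Assumption 1 (Lower Level).** Each $g_i$ is twice differentiable and $\mu$-strongly convex in $y$. The gradient $\nabla_yg_i$ is $L_g$-Lipschitz, and $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$ are $\rho$-Lipschitz. Put $\kappa=L_g/\mu$.

**Assumption 2 (Upper Level).** Each $\nabla f_i$ is $L_f$-Lipschitz and $\|\nabla_yf_i\|\le C_f$, where $L_f+C_f\rho/\mu\le L$.

**Assumption 3 (Initialization).** $l(0)-\inf l\le\Delta$, $\|\nabla f_i(0,0)\|^2\le L\Delta$, and $\|\nabla_yg_i(0,0)\|^2\le L_g^2\Delta/L$.

The problem class is specified by $(\mu,L_g,L,\Delta)$ and the dimensions. The usual smoothness constant of $l$ [5], [1, Lemma 1] is $O(\kappa^2L)$. Define

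$$(d,\mathcal T)=\begin{cases}(d_{\rm up},\ \kappa^{2}L\Delta/\epsilon)&\text{in the private version,}\\(d_{\rm low},\ \kappa^{5/2}L\Delta/\epsilon)&\text{in the shared version.}\end{cases}$$

**Theorem 1 (Communication Complexity).** *There is an absolute constant $\kappa_0$ with the following property. Fix a network, $\kappa\ge\kappa_0$ and $\epsilon\le L\Delta$. There is $d_0$, depending on the network, $\kappa$ and $L\Delta/\epsilon$, such that whenever $d_{\rm low}\ge d_{\rm up}\ge d_0\log(2d_{\rm low})$,*

$$c\,\frac{d\,\mathcal T}{\mathsf C_{\min}}\ \le\ \mathsf N\ \le\ C\,\frac{d\,\mathcal T\log m}{\mathsf C_{\min}}.$$

*For any given weights, including uniform ones, the lower bound holds with $\mathsf C_{\min}$ replaced by the capacity of any cut that has weight at least $1/3$ on each side.*

**Theorem 2 (Round Complexity).** *Suppose that each link carries $bd$ bits per round, for any fixed $b\ge C\log m$. Under the conditions of Theorem 1, with $d_0$ also depending on $b$,*

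$$c\,\mathsf D\mathcal T\le\mathsf R\le C\,\mathsf D\mathcal T .$$

Thus noise and fading affect the optimal time only through capacity. The constants in Theorem 2 do not depend on $b$, so sending any fixed number of additional vectors per round cannot reduce the order of $\mathsf R$.

By rescaling $f_i$, $g_i$ and $(x,y)$, we assume from now on that $L=\Delta=L_g=1$ and $\epsilon\le1$. We use the following standard estimates, stated for the shared version. In the private version they apply to each agent separately.

**Lemma 1 (cf. [5]).** *Let $v^*(x,y)$ minimize $\sum_ip_i\phi_i^{x,y}$. If $(x,y)$ moves by $\eta$, then $a_i(x,y,v)$ and $\nabla\phi_i^{x,y}(v)$ move by at most $\eta+2\|v-v^*(x,y)\|$. The maps $y^*$ and $v^*$ are $\kappa$-Lipschitz, and $\nabla l=\sum_ip_ia_i(x,y^*,v^*)$ is $4\kappa^2$-Lipschitz.*

*Proof.* Write $v=v^*+(v-v^*)$. The first claim follows because $\|v^*\|\le\kappa C_f$, $L_f+\kappa C_f\rho\le1$, and the Hessian blocks have norm at most $1$. Strong convexity bounds the distance to a minimizer by $\kappa$ times the gradient norm, which gives the second claim. The implicit function theorem gives the formula for $\nabla l$, and composing the bounds gives the constant $(1+\kappa)^2$. ∎

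### B. Proofs of the Upper Bounds

*Step 1) Cost of tracking.*

**Lemma 2.** *As $d'\to\infty$, $\mathrm{Track}(R,\eta)$ can be carried out in $O(d'\log(m(1+R/\eta))/\mathsf C_{\min})$ slots with failure probability $o(1)$.*

*Proof.* By the fractional form of the Tutte–Nash-Williams theorem [26], there are weighted spanning trees of total weight at least $\mathsf C_{\min}/2$ that put weight at most $\mathsf C_e$ on each edge $e$. A basic solution of this linear program uses at most $m^2/2$ trees. Discarding those of weight below $\mathsf C_{\min}/(2m^2)$ leaves total weight at least $\mathsf C_{\min}/4$.

Divide the coordinates among the trees in proportion to weight, and split each share into $m$ pieces. Each piece has at least $cd'/m^3$ coordinates. In grid units, every partial sum is an integer vector of norm at most $m\sqrt{d'}(1+R/\eta)$. A ball of radius $B$ in $\mathbb R^k$ contains at most $(C(1+B/\sqrt k))^k$ integer points. Hence a piece needs $O(\log(m(1+R/\eta)))$ nats per coordinate.

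Pipeline the pieces up and down each tree in $O(m)$ phases, using block codes of rate $\mathsf C_e/2$. The channel coding theorem [27] gives the claim. ∎

*Step 2) Contraction of the inner solver.*

**Lemma 3.** *With probability $1-o(1)$ as $d_{\rm low}\to\infty$, Halve returns a state with error at most $R/2$.*

*Proof.* Put $\mathcal B_t=\phi(y_{t-1})-\phi(y_t)-\langle\nabla\phi(y_t),y_{t-1}-y_t\rangle$. Smoothness and convexity give $\sum_ip_i\|\nabla\phi_i(y_t)-\nabla\phi_i(y_{t-1})\|\le\sqrt{2\mathcal B_t}$. Therefore $\xi_1\le3R$ and $\xi_t\le\sqrt{2\mathcal B_t}+\xi_{t-1}/8+R/N^2$ for $t\ge2$. Minkowski's inequality yields

$$\sum_tt^2\xi_t^2\le C\Big(R^2+\sum_t\tbinom t2\mathcal B_t\Big).\tag{2}$$

Since $\binom t2(y_t-y_{t-1})=t(z_t-y_t)$, convexity and telescoping give

$$\tbinom{N+1}2(\phi(y_N)-\phi(y^*))+\sum_t\tbinom t2\mathcal B_t\le\sum_tt\langle\nabla\phi(y_t),z_t-y^*\rangle .$$

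All iterates are bounded independently of the dimension. So $\langle\tilde g_t-\nabla\phi(y_t),z_t-y^*\rangle$ has mean zero and variance $O(1/d_{\rm low})$, and we may replace $\nabla\phi(y_t)$ by $\tilde g_t$ at a cost of $o(1)$ in probability. Next,

$$2\nu t\langle\tilde g_t,z_t-y^*\rangle\le\|w_{t-1}-y^*\|^2-\|w_t-y^*\|^2+\|z_t-w_t\|^2,$$

and $\|z_t-w_t\|=\nu t\|\tilde g_t-\tilde g_{t-1}\|\le2\nu t\xi_t$. For small $\nu$, (2) now gives

$$N^2(\phi(y_N)-\phi(y^*))+\sum_t\tbinom t2\mathcal B_t\le CR^2 .$$

Thus $\|y_N-y^*\|\le CR\sqrt\kappa/N$, and $\xi_N\le CR/N$ by (2). ∎

*Step 3) The outer loop.* By Lemma 1, $\|\tilde a-\nabla l(x)\|\le\sqrt\epsilon/4$ in line 4. The output is therefore $\epsilon$-stationary, and every outer step decreases $l$ by at least $\epsilon/(32\kappa^2)$. There are at most $32\kappa^2/\epsilon$ steps.

After a step, Lemma 1 bounds the error of the $y$-state by $C\sqrt\epsilon/\kappa$. Once that state is restored, the $v$-state has error at most $C\sqrt\epsilon$. So line 2 needs $O(1)$ calls to Halve, and each $a_i$ moves by at most $C\sqrt\epsilon$. All of these calls to Track have $R/\eta=O(1)$.

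The initial errors are polynomial in $\kappa$ by Assumption 3. The first pass therefore costs as much as $O(\log(\kappa/\epsilon))$ later passes. The scalars $\xi_t$ cost a number of bits that does not depend on the dimension. The total is equivalent to $O(\mathcal T)$ calls to Track, and Lemma 2 proves the upper bound in Theorem 1. On a breadth-first tree each call takes $O(\mathsf D)$ rounds, which proves the upper bound in Theorem 2.

### C. Proofs of the Lower Bounds

*Step 4) A two-player game.* Fix integers $1\le K\le J$, $T\ge1$ and $q\ge2^{KT}$, and put $\Lambda=e^{72}$. Fix reals $\alpha_j$, for odd $j\le J$, with

$$\sum_j\alpha_j^2\le1,\qquad\sum_{j\ge K}\alpha_j^2\ge e^{-9}.\tag{3}$$

Let $U,V$ be independent Haar matrices in $SO(n)$. The *sources* $e_{t,i}$, for $t\le T$ and $i\le q$, are distinct standard basis vectors. The *path* of a source $e$ is

$$v_0(e)=e,\qquad v_{j+1}(e)=Uv_j(e)\ \ (j\text{ even}),\qquad v_{j+1}(e)=Vv_j(e)\ \ (j\text{ odd}).$$

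Draw independent uniform *tags* $u_1,\dots,u_T\in[n^5]$ and *indices* $i_1,\dots,i_{T+1}\in[q]$. Put

$$v_{t,j}=v_j(e_{t,i_t}),\qquad\zeta_t=\Lambda\sum_{j\le J\text{ odd}}\alpha_jv_{t,j}.$$

Let $\mathcal Z$ be a maximal $1$-separated subset of the ball of radius $2\Lambda$, so that $(2\Lambda)^n\le|\mathcal Z|\le(5\Lambda)^n$. Let $\hat\zeta_t\in\mathcal Z$ be nearest to $\zeta_t$. For each $t$, draw three lists with independent uniform entries:

| List | Length | Entries lie in | Planted entry |
|---|---|---|---|
| $A_t$ | $n^2$ | $[n^5]$ | $u_t$ |
| $B_t$ | $n^2$ | $[n^5]\times[q]$ | $(u_t,i_{t+1})$ |
| $H_t$ | $\lceil\Lambda^{n/4}\rceil$ | $\mathcal Z\times[n^5]$ | $(\hat\zeta_t,u_t)$ |

*Planting* overwrites a uniformly random position with the entry shown. Let $\mathbb P_t$ be the law in which all $A$-lists and $B$-lists are planted, together with $H_1,\dots,H_t$.

Alice holds $U$ and the $A$-lists. Bob holds $V$, $i_1$, the $B$-lists and the $H$-lists. Their goal is to find $u_T$ under $\mathbb P_T$. They can do so by computing $\zeta_1$, looking up $u_1$ and $i_2$, computing $\zeta_2$, and so on.

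The players use a fixed sequence of channels. The $k$-th has a fixed direction and capacity $\mathsf C_k$. Both players see all outputs $\Pi_k$ up to use $k$, and each input is a function of the sender's data and the earlier outputs. Put

$$\tau_k=\frac1n\sum_{k'\le k}\mathsf C_{k'},\qquad\text{and assume }\tau_k\le\bar\tau .$$

Below, $o(1)$ refers to $n\to\infty$ with $K,J,T,q,\bar\tau$ fixed, uniformly over protocols and $k$. For random quantities it means convergence in probability.

Let $\mathcal F_{t,j}$ be generated by all tags, all $v_{t',j'}$ with $t'<t$ and $j'\le J$, and $v_{t,0},\dots,v_{t,j-1}$. We use three facts.

**(F1)** Given the data, the density of $\Pi_k$ is a product of a factor depending on Alice's data and a factor depending on Bob's. Densities exist because a channel of finite capacity has a dominating output measure [27]. Output $k$ carries at most $\mathsf C_k$ nats about the data, under any conditioning on the data and the earlier outputs.

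**(F2)** If path vectors are revealed one at a time, $U$ and $V$ remain independent and uniform among the rotations consistent with them. The next vector is therefore $v^\circ+\beta\omega$. Here $v^\circ$ and $\beta\le1$ are known, and $\omega$ is uniform on the unit sphere of a known subspace of dimension $n-O(1)$. The norm of $v^\circ$ is that of the projection of the input onto the earlier inputs of the same matrix. By induction $v^\circ=o(1)$, and any fixed number of path vectors are orthonormal up to $o(1)$.

**(F3)** Count the indices as part of Bob's side. Under $\mathbb P_{t-1}$, the two sides are independent given $(\mathcal F_{t,j},\Pi_k)$. Indeed, each revealed vector is a function of one side and of earlier vectors, and the planted entries of $H_1,\dots,H_{t-1}$ are $\mathcal F_{t,0}$-measurable. By (F1), conditioning on $\Pi_k$ preserves independence.

*Step 5) Information in a given direction.*

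**Lemma 4.** *To each density $p$ on $SO(n')$, $n'\ge3$, with finite relative entropy $\mathrm{KL}(p)$ from Haar measure, one can assign a matrix $\mathcal K(p)\succeq0$ such that:*

1. *$\operatorname{tr}\mathcal K(p)=2\,\mathrm{KL}(p)$;*
2. *$p\mapsto\mathcal K(p)$ is convex in the semidefinite order;*
3. *for $O\sim p$ and any unit vector $v$, the relative entropy of $Ov$ from the uniform law is at most $v^\top\mathcal K(p)v$.*

*Proof.* Let $Xp$ be the antisymmetric matrix with entries

$$X_{ab}p(O)=\tfrac{d}{d\eta}\,p\big(Oe^{\eta(e_ae_b^\top-e_be_a^\top)}\big)\big|_{\eta=0}.$$

Let $p_s$ be the heat flow generated by the bi-invariant Laplacian $\sum_{a<b}X_{ab}^2$, and define

$$\mathcal K(p)=\int_0^\infty\!\!\int\frac{(Xp_s)(Xp_s)^\top}{p_s}\,dO\,ds .$$

Item 1 is de Bruijn's identity, $\mathrm{KL}(p)=\int_0^\infty\!\int\sum_{a<b}(X_{ab}p_s)^2/p_s$. Item 2 holds because the flow is linear and $(a,r)\mapsto\|a\|^2/r$ is convex.

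For item 3, change the orthonormal basis so that $v=e_1$. Let $\bar p(O)$ be the average of $p(OO')$ over rotations $O'$ fixing $e_1$. The relative entropy of $Oe_1$ is $\mathrm{KL}(\bar p)$, and this averaging commutes with the flow. We have $X_{ab}\bar p_s=0$ for $a,b\ge2$. The first row of $X\bar p_s(O)$ is an average over $O'$ of rotations of the first row of $Xp_s(OO')$. By Cauchy–Schwarz,

$$\int\sum_b\frac{(X_{1b}\bar p_s)^2}{\bar p_s}\le\int\sum_b\frac{(X_{1b}p_s)^2}{p_s}.$$

Integrate over $s$ and apply de Bruijn's identity to $\bar p$. ∎

*Step 6) Propagation along a path.* Under $\mathbb P_{t-1}$, define

$$\sigma_{t,j}(k)=\mathbb E\,\big\|\mathbb E[v_{t,j}v_{t,j}^\top\mid\mathcal F_{t,j},\Pi_k]\big\|_{\rm op},\qquad\iota_{t,j}(k)=\tfrac1n\,I(v_{t,j};\Pi_k\mid\mathcal F_{t,j}).$$

The next lemma says that a player conveys information about a path vector only at a rate proportional to how well that player can predict the previous one.

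**Lemma 5.** *For $0\le j<J$,*

$$\iota_{t,j+1}(k)\le\frac2n{\sum_{k'\le k}}'\,\mathsf C_{k'}\,\sigma_{t,j}(k'-1)+o(1),\qquad\sigma_{t,j+1}(k)\le4\iota_{t,j+1}(k)+o(1).$$

*The primed sum is over the uses by the player whose matrix is applied to $v_{t,j}$.*

*Proof.* Suppose that this player is Alice; the other case is symmetric. Then $v_{t,j}$ is a function of Bob's side and $\mathcal F=\mathcal F_{t,j}$. Given $\mathcal F$, write $U=U_0O$. Here $U_0$ is known, and $O$ is a Haar rotation of the orthogonal complement of the earlier inputs of $U$. Let $\bar v$ be the normalized projection of $v_{t,j}$ onto that complement. By (F2), $\mathbb E\|\bar v-v_{t,j}\|=o(1)$.

Let $\mathcal K_k$ be the matrix of Lemma 4 for the law of $O$ given $(\mathcal F,\Pi_k)$. By (F3), further conditioning on $v_{t,j}$ does not change this law. Data processing and item 3 give

$$n\,\iota_{t,j+1}(k)\le\mathbb E[\bar v^\top\mathcal K_k\bar v].$$

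We have $\mathcal K_0=0$, and Bob's transmissions leave $\mathcal K_k$ unchanged. Suppose that Alice transmits at use $k$, and condition on $(\mathcal F,\Pi_{k-1})$. By items 1 and 2 and (F1), the conditional mean $\Gamma$ of $\mathcal K_k-\mathcal K_{k-1}$ satisfies $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le2\mathsf C_k$. The new output is conditionally independent of $\bar v$. With $\Sigma$ the conditional second moment of $\bar v$, the expected increase of $\bar v^\top\mathcal K_k\bar v$ is therefore

$$\operatorname{tr}(\Sigma\Gamma)\le2\mathsf C_k\|\Sigma\|_{\rm op}.$$

Summing over the uses proves the first inequality.

For the second, write $v_{t,j+1}=v^\circ+\beta\omega$ as in (F2), where $\omega$ is uniform in dimension $n'=n-O(1)$. Comparison with Gaussian moments gives $\mathbb Ee^{n'\langle a,\omega\rangle^2/4}\le\sqrt2$ for each fixed unit vector $a$. Apply the Donsker–Varadhan inequality

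$$\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F\tag{4}$$

to the posterior and prior laws of $v_{t,j+1}$, with $a$ a top eigenvector of the posterior second moment. This gives $\frac{n'}4\mathbb E\langle a,\beta\omega\rangle^2\le n\iota_{t,j+1}(k)+1$. Finally, $v^\circ=o(1)$ and $\iota_{t,j+1}\le\bar\tau$. ∎

*Step 7) Planted entries stay hidden.*

**Lemma 6.** *Put $\pi_t(k)=\sum_{j=K}^J\iota_{t,j}(k)$. Under $\mathbb P_t$, any guess of $u_t$ from $\Pi_k$ is correct with probability at most $\pi_t(k)+o(1)$. Moreover, for $t<T$,*

$$\sigma_{t+1,0}(k)\le1/q+\pi_t(k)+o(1).$$

*Proof.* We begin with a general observation. Take an unplanted list of length $M$ that is independent of all other data $Z$. Let $\mathcal L$ be the density, relative to the uniform law, of a uniformly chosen entry given $(Z,\Pi_k)$. The entries are independent, so (F1) gives $\mathbb E\,\mathrm{KL}(\mathcal L)\le n\bar\tau/M$. By Pinsker's inequality,

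$$\mathbb E\,\operatorname{avg}\,(1-\mathcal L)_+\le\sqrt{n\bar\tau/M},\tag{5}$$

where the average is over all possible entries. By Bayes' rule, planting a value $a=a(Z)$ multiplies the law of $(Z,\Pi_k)$ by $\mathcal L(a)$.

*(i) Without the hint, the tag is hidden.* Under $\mathbb P_{t-1}$, the pair $(u_t,i_{t+1})$ enters the players' data only through $A_t$ and $B_t$. Compare with the law in which these two lists are unplanted. Under that law, the pair is uniform and independent of all other variables and of $\Pi_k$.

By (F1), planting both lists multiplies the law of the remaining variables and $\Pi_k$ by $\mathcal L_A(u_t)\mathcal L_B(u_t,i_{t+1})$. Since $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$, (5) shows that the total variation distance is $o(1)$. So under $\mathbb P_{t-1}$, a guess of $u_t$ from $\Pi_k$ succeeds with probability $o(1)$. A guess of $i_{t+1}$ from $(\mathcal F_{t+1,0},\Pi_k)$ succeeds with probability at most $1/q+o(1)$.

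The quantity $\sigma_{t+1,0}(k)$ is the best success probability of the second kind of guess under $\mathbb P_t$. It remains to show that $\mathbb P_t$ and $\mathbb P_{t-1}$, restricted to $\Pi_k$ and all variables other than $H_t$, are within distance $\pi_t(k)+o(1)$.

*(ii) The hint is not detected.* Work under $\mathbb P_{t-1}$, and let $\mathcal L$ belong to $H_t$. The distance in question is $\mathbb E\varphi(\hat\zeta_t)$, where $\varphi(\cdot)=(1-\mathcal L(\cdot,u_t))_+$. By (5),

$$\mathbb E\,\operatorname{avg}_{\mathcal Z}\varphi\le n^5\sqrt{n\bar\tau}\,\Lambda^{-n/8}=e^{-9n+o(n)}.\tag{6}$$

Let $\mathcal G$ be generated by $\mathcal F_{t,K}$ and Bob's data other than $H_t$. By (F1), $\varphi$ is determined by $(\mathcal G,\Pi_k)$. Put $Y=(v_{t,K},\dots,v_{t,J})$. In the chain rule for $I(Y;\Pi_k\mid\mathcal G)$, the terms with even $j$ vanish because $V$ is known. The terms with odd $j$ equal $n\iota_{t,j}(k)$ by (F3). Hence

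$$I(Y;\Pi_k\mid\mathcal G)\le n\pi_t(k).\tag{7}$$

Next we show that $\zeta_t$ is spread out given $\mathcal G$. Let $\mathcal S$ be the span of the odd-depth vectors revealed in $\mathcal F_{t,K}$ and of $V^\top e$ for all sources $e$. Let $O$ be a rotation that fixes $\mathcal S$ pointwise. Then $VO^\top V^\top$ fixes every revealed even-depth vector. So the map $U\mapsto OUVO^\top V^\top$ preserves the law of $U$ given $\mathcal G$. It replaces every odd-depth path vector $v$ by $Ov$, and hence $\zeta_t$ by $O\zeta_t$.

Let $\mathcal E$ be the event that $\|\zeta_t\|\le2\Lambda$ and the component of $\zeta_t$ orthogonal to $\mathcal S$ has norm at least $e^{-5}\Lambda$. By (3) and (F2), $\mathcal E$ has probability $1-o(1)$. A unit ball covers at most a fraction $r^{-(n'-1)}$ of a sphere of radius $r>1$ in $\mathbb R^{n'}$. Therefore, for every $\zeta\in\mathcal Z$,

$$\Pr(\mathcal E,\ \hat\zeta_t=\zeta\mid\mathcal G)\le(e^5/\Lambda)^{n-O(1)}\le O(e^{7n})/|\mathcal Z|.\tag{8}$$

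Apply (4) with $F=n\varphi(\hat\zeta_t)\mathbf 1_{\mathcal E}$, taking for $Q$ the law that makes $Y$ and $\Pi_k$ conditionally independent given $\mathcal G$. We have $e^F\le1+e^n\varphi(\hat\zeta_t)\mathbf 1_{\mathcal E}$, so (6) and (8) give $\mathbb E_Qe^F=1+o(1)$. With (7), this yields $\mathbb E\varphi(\hat\zeta_t)\le\pi_t(k)+o(1)$. ∎

**Lemma 7.** *Under $\mathbb P_T$, a guess of $u_T$ from the transcript is correct with probability at most $2^{-KT}e^{16\bar\tau}+o(1)$. Call a maximal run of uses in one direction a message. If there are at most $KT$ messages, the probability is also at most $C'/q+o(1)$, where $C'$ depends only on $\bar\tau,K,J,T$.*

*Proof.* We show by induction on $(t,j)$ that, for all $k$,

$$\sigma_{t,j}(k)\le2^{1-K(t-1)-j}e^{16\tau_k}+o(1).$$

This is trivial for $(1,0)$. Since $\frac1n\sum_{k'\le k}\mathsf C_{k'}e^{16\tau_{k'-1}}\le e^{16\tau_k}/16$, Lemma 5 turns the bound for $(t,j)$ into

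$$\iota_{t,j+1}(k)\le2^{-2-K(t-1)-j}e^{16\tau_k}+o(1),$$

and then into the bound for $(t,j+1)$. Summing gives $\pi_t(k)\le2^{-Kt}e^{16\tau_k}+o(1)$. Lemma 6 and $q\ge2^{KT}$ give the bound for $(t+1,0)$. At $t=T$, Lemma 6 gives the first claim.

For the second claim, we show that $\sigma_{t,j}=O(1/q)+o(1)$ throughout the first $K(t-1)+j$ messages. Initially $\sigma_{1,0}(0)=1/q$. By (F3), $\sigma_{t,j}$ does not change during the uses counted in the primed sum of Lemma 5. So the same order of bound holds for $\iota_{t,j+1}$ and $\sigma_{t,j+1}$ through one further message. Hence $\pi_t=O(1/q)+o(1)$ through $Kt$ messages, and Lemma 6 completes the induction and the proof. ∎

*Step 8) A lower-level problem that computes the signals.* Let $w$ range over the span of the sources, and let $P$ project onto its orthogonal complement. Define $\vartheta\in(0,1)$ by $\vartheta+\vartheta^{-1}=2+16/\kappa$, and put

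$$\gamma=\sqrt{1-\vartheta^4}/\vartheta^2,\qquad\alpha_j=\gamma\vartheta^{j+1}\ \ (j\ge-1),\qquad K=\lfloor\sqrt\kappa\rfloor .$$

Then $\log(1/\vartheta)\le4/\sqrt\kappa$ and $\gamma^2\le C/\sqrt\kappa\le1$. Over all odd $j\ge1$ we have $\sum\alpha_j^2=1$, and the terms with $j\ge K$ contribute at least $\vartheta^{2K}\ge e^{-8}$. Choose $J$ so that the terms with $j>J$ contribute at most $1/(4\Lambda^2)$. Then (3) holds. For $z,z'\in\mathbb R^n$, let

$$\mathcal Q(w,z',z)=\tfrac1{32}\|z-Uz'\|^2+\tfrac1{32}\|z'-PVz-\gamma w\|^2+\tfrac1{2\kappa}\|(w,z',z)\|^2 .$$

Minimizing over $(z',z)$ gives $z=Sw$ and the value $\frac12w^\top Qw$, for some matrices $S$ and $Q$.

**Lemma 8.** *With probability $1-o(1)$, we have $Q\preceq(C/\kappa)I$ and*

$$\|S\|\le2,\qquad\|\Lambda Se_{t,i_t}-\hat\zeta_t\|\le2\quad\text{for all }t.\tag{9}$$

*Proof.* For a source $w=e$, consider $z'=\sum_{j\ge0\text{ even}}\alpha_jv_j(e)$ and $z=\sum_{j\ge1\text{ odd}}\alpha_jv_j(e)$. By (F2), $Pv_j(e)=v_j(e)+o(1)$ for each $j\ge1$, while $Pe=0$. The $\alpha_j$ are summable. So, up to $o(1)$, the gradient of $\mathcal Q$ in $(z',z)$ is a combination of the $v_j(e)$ with coefficients

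$$\tfrac1{16}(2\alpha_j-\alpha_{j-1}-\alpha_{j+1})+\alpha_j/\kappa=0 .$$

By strong convexity, this point is within $o(1)$ of the minimizer. The columns of $S$ are therefore orthonormal up to $o(1)$, and (9) follows from the choice of $J$. Differentiating in $w$ gives $Qe=(\kappa^{-1}+\gamma^2(1-\vartheta)/16)e+o(1)$, and $\gamma^2(1-\vartheta)\le C/\kappa$. ∎

For the private version we instead take $K=J=1$, $\alpha_1=1$ and $Sw=Uw$. Then (3) and (9) are immediate.

*Step 9) An upper-level function whose stationary points contain the tags.* Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$, and $\chi'<0$ in between. Put $h(x)=\sqrt{1+\|x\|^2}$. Let $\psi$ be bounded and nondecreasing, with bounded Lipschitz derivative, and equal to $2h(\max\{s,0\})-2$ for $s\le3$.

By a volume argument, there are $8$-separated codewords $c(u)$, $u\in[n^5]$, in the ball of radius $16$ in dimension $\lceil5\log_2n\rceil$. For a table with $8$-separated keys, its *lookup function* is

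$$z\mapsto\sum\chi(\|z-\text{key}\|-3)\cdot\text{value}.$$

Call the data *regular* if the conclusions of Step 8 hold and, for each $t$:

- the tags in $B_t$ are distinct;
- $u_t$ is the only tag common to $A_t$ and $B_t$;
- the points in $H_t$ are $8$-separated.

Under $\mathbb P_T$ the data are regular with probability $1-o(1)$. Indeed, tag collisions have probability $O(n^4/n^5)$, and close points in $H_t$ have probability $O(\Lambda^{n/2}17^n/(2\Lambda)^n)$.

Bob forms two lookup functions for each $t$, replacing either by zero if its keys are not separated. The function $G_t$ maps $\zeta$ to $c(u)$ for $(\zeta,u)\in H_t$. The function $W_t$ maps $c(u)$ to $\Lambda e_{t,i}$ for $(u,i)\in B_{t-1}$, and $W_1\equiv\Lambda e_{1,i_1}$. With sums over distinct tags, put

$$M_t(r)=1-\sum_{u\in A_t}\chi(\|r-c(u)\|-1)-\sum_{u\in B_t}\chi(\|r-c(u)\|-1).$$

For regular data, $M_t(r)=1-2\chi(\|r-c(u_t)\|-1)$ within distance $2$ of $c(u_t)$, and $M_t\ge0$ elsewhere.

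Each $t$ has a register $r_t$ and a scalar flag $s_t$. Put

$$\eta_t=\chi(s_t-2),\qquad E_t=\sum_{j\le t}\eta_j,\qquad\theta_t=\chi(E_{t-1})-\chi(E_t).$$

The weights $\theta_t$ select the first flag that is not raised. For a small absolute constant $\delta$, define

$$\Phi(s,r,w,z)=\delta h(w)+\sum_t\big[h(s_t-\delta^2)+\delta^2h(r_t)+\psi(s_t)M_t(r_t)+\theta_tF_t\big],$$

$$F_t=\delta\big[h(w-W_t(r_{t-1}))-h(w)\big]+\delta^2\big[h(r_t-G_t(z))-h(r_t)\big].$$

In the shared version, put $\tilde\Phi(s,r,w)=\Phi(s,r,w,Sw)$. In the private version, add the term $\delta h(z-Uw)$ to $\Phi$ and put $\tilde\Phi=\Phi$. Write $\Phi=\Phi_A+\Phi_B$, where $\Phi_A$ collects the terms involving $U$ or an $A$-list. Alice knows $\Phi_A$ and Bob knows $\Phi_B$.

**Lemma 9.** *The gradients of $\Phi_A$ and $\Phi_B$ are $C$-Lipschitz and bounded by $C\sqrt T$, and $\tilde\Phi(0)-\inf\tilde\Phi\le CT$. For regular data, $\|\nabla\tilde\Phi\|\le\delta^2/4$ implies $\|r_t-c(u_t)\|<2$ for every $t$.*

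*Proof.* The bumps within each sum have disjoint supports. So $M_t$ and its first two derivatives are bounded by $C$, and $F_t$ and its first two derivatives are bounded by $C\delta$. To control the selector, write

$$\theta_t=-\eta_t\int_0^1\chi'(E_{t-1}+a\eta_t)\,da .$$

Only indices with $E_{t-1}\le1$ contribute locally, and over these $\sum\eta_t\le2$. Since $\chi\ge0$, we have $(\chi')^2\le2\|\chi''\|_\infty\chi$. By Cauchy–Schwarz, the derivatives along any unit direction satisfy $\sum|\partial^a\eta_t|\le C$ over these indices, for $a=0,1,2$. Hence $\sum_t|\partial^a\theta_t|\le C$, and $\sum_t\theta_tF_t$ and its first two derivatives are $O(\delta)$. The other summands act on disjoint blocks of variables. This proves the stated bounds.

Now assume $\|\nabla\tilde\Phi\|\le\delta^2/4$.

*No flag lies in $(2,3)$.* For such a flag, $\partial_{s_t}\tilde\Phi=h'(s_t)(1+2M_t)+O(\delta)$, so $M_t(r_t)\in[-3/4,-1/4]$. Then $\chi(\|r_t-c(u_t)\|-1)\in[5/8,7/8]$, and so $\|\nabla M_t(r_t)\|\ge c$. Since $\psi(s_t)\ge2$, we get $\|\nabla_{r_t}\tilde\Phi\|\ge2c-O(\delta)$, a contradiction. It follows that $\nabla\theta_t=0$ for all $t$.

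*Raised flags are correct.* If $s_t\ge3$, then $\partial_{s_t}\tilde\Phi=h'(s_t-\delta^2)+\psi'(s_t)M_t$ can be small only if $M_t<0$. Hence $\|r_t-c(u_t)\|<2$.

*All flags are raised.* Otherwise let $t$ be the first index with $s_t\le2$. Then $\theta_t=1$, all other weights vanish, and $W_t(r_{t-1})=\Lambda e_{t,i_t}$. In the private version, the $z$-gradient gives $\nabla h(z-Sw)=O(\delta)$. In the shared version, $z=Sw$. In both, the $w$-gradient then gives $\nabla h(w-\Lambda e_{t,i_t})=O(\delta)$. By (9), $\|z-\hat\zeta_t\|\le3$, so $G_t(z)=c(u_t)$. Consequently

$$\nabla_{r_t}\tilde\Phi=\delta^2\nabla h(r_t-c(u_t))+\psi(s_t)\nabla M_t(r_t).\tag{10}$$

Each of the following cases contradicts the bound on $\nabla\tilde\Phi$.

- If $\|r_t-c(u_t)\|\le1$, then $M_t=-1$ and $\partial_{s_t}\tilde\Phi=h'(s_t-\delta^2)-2h'(\max\{s_t,0\})\le-h'(\delta^2/2)\le-\delta^2/3$.
- If $1<\|r_t-c(u_t)\|<2$, both terms of (10) are nonnegative multiples of $r_t-c(u_t)$. Their sum has norm at least $\delta^2/\sqrt2$.
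- If $\|r_t-c(u_t)\|\ge2$, then $M_t\ge0$. The $s_t$-derivative forces $s_t\le2\delta^2$, so $\psi(s_t)\le4\delta^4$. The norm of (10) is at least $\delta^2/\sqrt2-C\delta^4$. ∎

*Step 10) Proof of Theorems 1 and 2.* Take a cut whose sides have weights $p_A,p_B\ge1/3$. For worst-case weights, take a minimum cut and give weight $1/2$ to one agent on each side.

Let $y=(s,r,w,z',z)$. Let $y_\circ$ denote $(s,r,w)$ in the shared version and $(s,r,w,z)$ in the private version, and let $x$ have the same dimension as $y_\circ$. With $n=\lfloor d/4\rfloor$, these variables fit in the given dimensions when $d_0$ is large, because $(s,r,w)$ has $O(T(q+\log n))$ coordinates. Spare coordinates of $x$ are ignored, and spare coordinates of $y$ enter only through $\|y\|^2$.

Put $g_0=\|y\|^2/(2\kappa)-\langle x,y_\circ\rangle/8$. In the shared version, every agent on the indicated side receives

$$\text{side }A:\quad f_i=\frac{c_1\lambda^2}{p_A}\Phi_A(y/\lambda),\qquad g_i=g_0+\frac{\|z-Uz'\|^2}{32p_A},$$

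$$\text{side }B:\quad f_i=\frac{c_1\lambda^2}{p_B}\Phi_B(y/\lambda),\qquad g_i=g_0+\frac{\|z'-PVz-\gamma w\|^2}{32p_B}.$$

In the private version, the $f_i$ are defined in the same way and every $g_i$ equals $g_0$.

Each $g_i$ is a quadratic that is $1/\kappa$-strongly convex in $y$, with Hessian norm at most $1/\kappa+1/8+9/16\le1$. So Assumption 1 holds with $\rho=0$. For a small absolute constant $c_1$, Lemma 9 gives Assumption 2.

Solving the lower level gives $y_\circ^*(x)=\mathcal Ax$. The symmetric matrix $\mathcal A$ equals $Q^{-1}/8$ on the $w$-block in the shared version, and $(\kappa/8)I$ on every other block. For regular data, $\mathcal A\succeq c\kappa I$. Therefore

$$l(x)=c_1\lambda^2\tilde\Phi(\mathcal Ax/\lambda),\qquad\|\nabla l(x)\|\ge c\lambda\kappa\,\|\nabla\tilde\Phi(\mathcal Ax/\lambda)\|.$$

Choose $\lambda=C\sqrt\epsilon/\kappa$ so that $\epsilon$-stationarity implies $\|\nabla\tilde\Phi\|\le\delta^2/4$. Then choose $T=\lfloor c\kappa^2/\epsilon\rfloor$ so that $C\lambda^2T\le1$. Lemma 9 gives Assumption 3. For large $\kappa_0$ we have $T\ge10$ and $KT\ge c\mathcal T$. By Lemma 9, the $r_T$-block of $\kappa\hat x/(8\lambda)$ determines $u_T$ at every $\epsilon$-stationary point $\hat x$.

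For Theorem 1, let Alice and Bob simulate the two sides of the cut. By averaging, fix all coins and all channel noise inside the two sides. The player who obtains $\hat x$ announces the decoded tag through one extra noiseless channel of capacity $5\log n$. This finds $u_T$ with probability at least $1/2-o(1)$.

If the cut has capacity $\mathsf C$ and the protocol uses $\mathsf N$ slots, the final value of $\tau_k$ is $2\mathsf C\mathsf N/n+o(1)$. If this were at most $KT/50$, Lemma 7 would bound the success probability by $e^{-KT/3}+o(1)$. Hence $\mathsf N\ge cnKT/\mathsf C\ge cd\mathcal T/\mathsf C$.

For Theorem 2, give weight $1/2$ to each of two agents at distance $\mathsf D$. Give all other agents the public functions $(0,g_0)$, so that both players can simulate them. What one special agent sends in the next $\mathsf D$ rounds does not depend on what the other sends during those rounds. So $\mathsf D$ rounds can be simulated by two messages.

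If $\mathsf R\le\mathsf DKT/4$, the simulation and the announcement use at most $2\lceil\mathsf R/\mathsf D\rceil+1\le KT$ messages. Their total capacity is at most $\bar\tau n$, with $\bar\tau$ independent of $n$ and $q$. For large $q$, this contradicts the second claim of Lemma 7. ∎

## VI. Conclusion

In high dimension, the communication cost of decentralized bilevel optimization is the product of the number of outer steps, the cost of an inner solve and the time needed to move one vector across a minimum cut. No encoding, preprocessing or additional sampling avoids this product, and OPAL attains it within a factor $O(\log m)$ over noisy and fading links.

Three questions remain. Our proof needs a dimension at least exponential in $\mathcal T$, and we do not know whether polynomial dimension suffices. The bounds are tight in the combined constant $L$, but the hard instances have $\rho=0$, so they do not isolate the cost of the term $C_f\rho/\mu$. Finally, for uniform weights our lower bound involves balanced cuts, which can have larger capacity than the minimum cut.
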